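# Augmented Neural Networks as Ensembles of Equivariant Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented and equivariant training agree on the space $\mathcal E$ of equivariant layers, but augmented training can leave that space. We ask whether its behaviour transverse to $\mathcal E$ can be predicted from the equivariant model alone. We show that it can for deep networks of fixed hidden width, trained on high-dimensional inputs with a Gaussian background, provided the finite group $G$ decorrelates the background. Over any fixed number of SGD steps, the $|G|$ transformed copies of one augmented network have the same asymptotic joint statistics as $|G|$ equivariant networks trained with different seeds. In particular, the squared distance to $\mathcal E$ is $(|G|-1)/(2|G|)$ times the squared distance between two equivariant runs. The decorrelation condition is necessary. Under an exact form of it, we also prove a partial converse to the stability theorem of Nordenfors, Ohlsson and Flinth. Every equivariant local minimum with curvature at least $\gamma$ has $O(\gamma^{-2}\log(1/\gamma))$ unstable directions under augmentation, whatever the input dimension. Without the condition, a positive fraction of all directions can be unstable.

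## 1 Introduction

A known symmetry can be built into the layers of a network, or taught to an unconstrained network through transformed copies of the data. Nordenfors, Ohlsson and Flinth (2023), henceforth NOF, placed these two strategies, Equi and Aug, in one parameter space. Under a compatibility condition, they proved that the strategies have the same stationary points in the space $\mathcal E$ of equivariant layers, and that stability for Aug implies stability for Equi. A hand-built data set shows that the converse fails. Their experiments track the distance of Aug from $\mathcal E$, which their theory does not determine.

Equi never moves in the directions that leave $\mathcal E$, so it would seem to carry no information about them. We ask whether this is so: *can one predict how Aug leaves $\mathcal E$ by looking only at Equi?*

We work in the proportional regime, where the input dimension and the sample size grow together and the hidden layers stay fixed. The network may be deep, the risk nonconvex and the samples reused. The answer depends on a *decorrelation condition*, which says that the background of an input is nearly orthogonal to its own transforms.

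1. **Aug is an ensemble of Equi runs** (Theorem 3.3). The orbit of one augmented network behaves like $|G|$ equivariant networks that differ in their noise and minibatches. Thus Aug learns the symmetry exactly as fast as Equi forgets its seed. The decorrelation condition is necessary and sufficient for this.
2. **The converse of NOF's stability theorem holds up to boundedly many directions** (Theorem 3.8). Under the exact form of the condition, all but boundedly many eigenvalues of the Aug Hessian lie near the range of the Equi spectrum. This holds at all points of $\mathcal E$ and for all labels simultaneously.

Section 4 shows that the hypotheses matter.

### 1.1 Related work

The group-theoretic model of augmentation is due to Chen et al. (2020). Averages of infinitely many augmented networks are equivariant (Gerken and Kessel, 2024; Nordenfors and Flinth, 2024). At infinite width, augmentation has been matched with symmetric models at the level of ensemble means or mean-field limits (Misof et al., 2025; Maass and Fontbona, 2024). These limits remove the equivariance error of an individual network, which is the quantity determined here.

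The closest precedent for Theorem 3.3 is an identity of Waber et al. (2026). For online SGD with a correlation loss, the neurons decouple, and each augmented neuron follows a weight-tied trajectory. Our neurons interact, our samples are reused, and our statement concerns the joint behaviour of the whole orbit.

On stability, Nordenfors and Flinth (2025) make $\mathcal E$ attracting by penalizing every transverse direction. Xie and Smidt (2025) observe escapes from equivariant minima when the constraint is relaxed. Huang et al. (2026) assume that an equivariant point is an augmented minimum and compare Hessian traces at infinite width. We know of no earlier dimension-free bound on the number of unstable directions.

Our tools are borrowed. Appendix A uses the conditioning method of Bolthausen (2014), as developed for gradient descent by Celentano et al. (2021) and Gerbelot et al. (2022), in the coupling form of Reeves (2025). Appendix B uses a theorem of Bandeira et al. (2024), linearization (Haagerup and Thorbjørnsen, 2005) and the idea of exact separation (Bai and Silverstein, 1999). Controlling Hessians at all points through concentration follows Subag (2021). Theorem 3.8 is analogous to bounds on the new eigenvalues of random graph lifts (Bordenave and Collins, 2019).

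## 2 Mathematical framework

### 2.1 Networks and representations

Let $G$ be a nontrivial finite group with identity $e$. It acts orthogonally on the input space $X=\mathbb R^N$ by $\rho_0$, on the first hidden space $X_1$ by $\rho_1$, and on the output space $Y$. We write the network as
$$\Phi_A(x)=\Psi_b(Wx),\qquad A=(W,b)\in\mathcal L=\operatorname{Hom}(X,X_1)\oplus\mathcal L'.$$
The parameter $b$ collects all later layers. It ranges over a Euclidean space $\mathcal L'$ with an orthogonal action, and we require $\Psi_{gb}(gz)=g\Psi_b(z)$. This holds for NOF's architectures with equivariant nonlinearities whenever the admissible later layers form an invariant space.

Put $gW=\rho_1(g)W\rho_0(g)^{-1}$ and $gA=(gW,gb)$. Then
$$\Phi_{gA}(x)=g\,\Phi_A(g^{-1}x).\tag{1}$$
The space $\mathcal E$ consists of the fixed points in $\mathcal L$, and $\Pi_{\mathcal E}A=|G|^{-1}\sum_g gA$. The loss $\ell$ satisfies $\ell(gu,gy)=\ell(u,y)$, and we set $\phi(z,b,y)=\ell(\Psi_b(z),y)$. Parameters carry the Euclidean norm. Other matrices carry the operator norm, unless the Frobenius norm $\|\cdot\|_F$ is indicated.

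### 2.2 Two strategies for training

Given samples $(x_i,y_i)_{i\le n}$ and weights $w^g_{t,i}$, define
$$R^g_t(A)=\frac1n\sum_{i}w^g_{t,i}\,\ell(\Phi_A(x_i),y_i)+\frac\lambda2\|A\|^2 .$$
The arrays $(w^g_{t,i})_{t,g}$ are i.i.d. over $i$ and independent of the data. Their law is fixed, has bounded entries, and is invariant under permutations of the index $g$. Let $\Xi_t$ and $\Xi^g_t$ be independent perturbations of the first layer, with i.i.d. $\mathcal N(0,1/N)$ entries. Fix step sizes $\eta_t$ and noise levels $\tau_t$.

**Strategy 1: one augmented run.**
$$A_{t+1}=A_t-\eta_t\nabla R^{\rm aug}_t(A_t)+\tau_t\Xi_t,\qquad R^{\rm aug}_t(A)=\frac1{|G|}\sum_gR^g_t(gA).$$
By (1), $w^g_{t,i}$ is the weight of the augmented sample $(g^{-1}x_i,g^{-1}y_i)$.

**Strategy 2: $|G|$ equivariant runs**, indexed by $g\in G$.
$$\tilde A^g_{t+1}=\tilde A^g_t-\eta_t\Pi_{\mathcal E}\nabla R^g_t(\tilde A^g_t)+\tau_t\sqrt{|G|}\,\Pi_{\mathcal E}\Xi^g_t .$$
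These runs do not interact. We write $\tilde A^g_t=(\tilde W^g_t,\tilde b^g_t)$. All runs of both strategies start from the same deterministic $\bar A\in\mathcal E$.

**Remark 2.1.** Taking $\eta_0=0<\tau_0$ gives a random first layer. Taking $w\equiv1$ gives full-batch descent, and independent Bernoulli weights give independent minibatches. If each drawn sample receives one random transformation, the Equi runs split the minibatch between them. NOF's protocol of training in Equi mode before switching to Aug corresponds to an initial phase where $\tau_t=0$ and $w^g_{t,i}$ does not depend on $g$.

## 3 The dynamics transverse to $\mathcal E$

We let $N\to\infty$ under three assumptions.

**Assumption 1.** We have $n/N\to\alpha\in(0,\infty)$. The group, $X_1$, $Y$, $\mathcal L'$, $\Psi$, $\ell$ and $\lambda$ are fixed, and $\|\bar A\|$ is bounded.

**Assumption 2.** The samples are i.i.d., with
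$$x=Sc+\Sigma^{1/2}\nu,\qquad \nu\sim\mathcal N(0,I_N).$$
The signal $c$ lies in a fixed orthogonal representation $X_*$. The pair $(c,y)$ is independent of $\nu$ and has a fixed invariant law with finite second moments. The map $S:X_*\to X$ and the covariance $\Sigma$ are equivariant and have bounded norms.

**Assumption 3.** The functions $\Psi$ and $\ell$ are $C^1$, and $\nabla\ell$ grows at most linearly. Locally uniformly in $b$, $\nabla_z\Psi$ is bounded and $\nabla_b\Psi$ grows at most linearly in $z$.

Assumption 2 covers symmetric Gaussian mixtures with a common covariance, and Gaussian inputs labelled by an equivariant teacher of fixed width. Assumption 3 covers tanh, sigmoid, softplus and GELU networks of any depth, with squared or cross-entropy loss.

### 3.1 The decorrelation condition

**Definition 3.1.** The *decorrelation condition* holds if
$$N^{-1}\operatorname{tr}\big(\rho_0(g)\Sigma^j\big)\to0\qquad\text{for all } g\ne e\text{ and all integers } j\ge0 .$$
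It holds *exactly* if these traces vanish on a subspace $X'$ of bounded codimension that is invariant under $G$ and $\Sigma$.

**Example 3.2.** Let $G$ act on $m\times m$ images by symmetries of the square. Let $\Sigma_{a,a'}=k(a-a')$ for a fixed, summable, $G$-invariant covariance function $k$. For $g\ne e$, the map $a\mapsto a-ga$ is at most $m$-to-one. Hence $|\operatorname{tr}(\rho_0(g)\Sigma^j)|\le m\|k\|_1^j$, and the condition holds.

For the rotation group $\mathbb Z_4$ and a periodic stationary background, it holds exactly. Indeed, $\Sigma$ is diagonal in the Fourier basis, and rotations permute all but at most four frequencies without fixed points.

The condition fails for $S_m$, $m\ge3$, permuting the blocks of $(\mathbb R^d)^m$, because a transposition has normalized trace $(m-2)/m$.

### 3.2 Trajectories

Write $a\approx a'$ if $\|a-a'\|_F\to0$ in probability. The symbol $\mathbb E_{x,y}$ denotes either the average over the training set or the expectation over a fresh sample.

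**Theorem 3.3.**

1. Suppose the decorrelation condition holds. For fixed $s,t,j\ge0$ and $g,h\in G$,
$$(gW_t)\Sigma^j(hW_s)^\top\approx\tilde W^g_t\Sigma^j(\tilde W^h_s)^\top,\qquad (gW_t)S\approx\tilde W^g_tS,\qquad gb_t\approx\tilde b^g_t .$$
Moreover, for every continuous $\psi$ of at most quadratic growth,
$$\mathbb E_{x,y}\,\psi\Big(\big(g\Phi_{A_t}(g^{-1}x)\big)_{g\in G},\,y\Big)\approx\mathbb E_{x,y}\,\psi\Big(\big(\Phi_{\tilde A^g_t}(x)\big)_{g\in G},\,y\Big).$$
2. Suppose the condition fails for $(\rho_0,\Sigma)$. Then part 1, and even its consequence (2) below, fails for some $\alpha$ and some linear network trained by full-batch descent.

Let $\mathcal R$ denote test risk. Let $\bar\Phi_A=|G|^{-1}\sum_g\Phi_{gA}$ be the network with test-time augmentation.

**Corollary 3.4.** Suppose the decorrelation condition holds, and let $\tilde A_t,\tilde A_t'$ be two distinct Equi runs. With $x$ a fresh input,
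$$\operatorname{dist}(A_t,\mathcal E)^2\approx\frac{|G|-1}{2|G|}\,\|\tilde A_t-\tilde A'_t\|^2,\tag{2}$$
$$\mathbb E_x\|\Phi_{A_t}(x)-\bar\Phi_{A_t}(x)\|^2\approx\frac{|G|-1}{2|G|}\,\mathbb E_x\|\Phi_{\tilde A_t}(x)-\Phi_{\tilde A'_t}(x)\|^2,\tag{3}$$
$$\mathcal R(\Phi_{A_t})\approx\mathcal R(\Phi_{\tilde A_t}),\qquad\mathcal R(\bar\Phi_{A_t})\approx\mathcal R\Big(\frac1{|G|}\sum_g\Phi_{\tilde A^g_t}\Big).\tag{4}$$

The proof starts by writing both strategies as the same recursion. On tuples $\mathbf A=(A^g)_{g\in G}$, define the *twisted* action $(h\mathbf A)^g=hA^{h^{-1}g}$ and the *plain* action $(h\mathbf A)^g=hA^g$. For either one, let $\Pi$ be the average over the action. Put $F_t(\mathbf A)=\sum_gR^g_t(A^g)$ and $\boldsymbol\Xi_t=(\Xi^g_t)_g$.

**Lemma 3.5.** The recursion
$$\mathbf A_{t+1}=\mathbf A_t-\eta_t\Pi\nabla F_t(\mathbf A_t)+\tau_t\sqrt{|G|}\,\Pi\boldsymbol\Xi_t,\qquad\mathbf A_0=(\bar A)_g,\tag{5}$$
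produces $(\tilde A^g_t)_g$ for the plain action. For the twisted action it produces $(gA_t)_g$ in law, jointly with the data.

*Proof.* The plain case is the definition. The twisted fixed points are the tuples $(gA)_g$. At such a tuple,
$$(\Pi\nabla F_t)^g=\frac1{|G|}\sum_h h\nabla R_t^{h^{-1}g}(h^{-1}gA)=g\,\frac1{|G|}\sum_k k^{-1}\nabla R^k_t(kA)=g\nabla R^{\rm aug}_t(A).$$
Likewise, $(\sqrt{|G|}\,\Pi\boldsymbol\Xi_t)^g=g\,\Xi$, where $\Xi=|G|^{-1/2}\sum_kk^{-1}\Xi^k_t$ has the law of $\Xi_t$. ∎

It remains to show that the limit of (5) does not depend on the action. Let $V=\bigoplus_{g\in G}X_1$. Write $\mathbf A_t=(U_t,\mathbf b_t)$, where $U_t:X\to V$ stacks the first layers.

**Lemma 3.6.** Suppose the decorrelation condition holds. Every subsequence has a further subsequence along which $U_t\Sigma^jU_s^\top$, $U_tS$, $\mathbf b_t$ and the empirical law of $(U_tx_i,y_i)$ converge in probability. The last convergence is in the Wasserstein distance $\mathcal W_2$. The limits are deterministic and are the same for both actions.

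The proof is in Appendix A.

*Proof of Theorem 3.3.* **Part 1.** It suffices to argue along the subsequences of Lemma 3.6. The first three relations are blocks of the limits given there. For a fresh sample, $U_tx$ is $U_tSc$ plus an independent Gaussian with covariance $U_t\Sigma U_t^\top$. So the test law of $(U_tx,y)$ also has the same $\mathcal W_2$ limit for both actions. The function $\psi((\Psi_{b^g}(z^g))_g,y)$ is continuous and has quadratic growth in $(z,y)$, locally uniformly in $\mathbf b$. Its averages therefore converge, and (1) finishes the proof.

**Part 2.** Fix $\eta>0$ with $\eta\sup_N\|\Sigma\|\le1$. Pass to a subsequence along which all the normalized traces converge, one of them to a nonzero limit at some $g_0\neq e$. Polynomials in $(1-\eta u)^2$ are dense in $C[0,1/\eta]$. Hence for some $t$ the function
$$\vartheta(g)=\lim N^{-1}\operatorname{tr}\big(\rho_0(g)(I-\eta\Sigma)^{2t}\big)$$
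is nonzero at $g_0$. It is a class function with $\vartheta(g)=\vartheta(g^{-1})$, and characters of real representations span such functions. Choose $X_1=Y$ with a character $\chi$ satisfying $\sum_{g\ne e}\chi(g)\vartheta(g)\neq0$.

Take $\Phi_W(x)=Wx$, $\ell(u,y)=\frac12\|u-y\|^2$, and let $c$, $y$, $\lambda$ and $\bar A$ be zero. Initialize with $\eta_0=0$, $\tau_0=1$, and then take $t$ noiseless full-batch steps of size $\eta$. With $\hat\Sigma$ the second-moment matrix of the augmented sample, the outputs are $\Xi_0(I-\eta\hat\Sigma)^t$ and $\sqrt{|G|}(\Pi_{\mathcal E}\Xi_0^g)(I-\eta\hat\Sigma)^t$. Put
$$a_g=\chi(g)\,N^{-1}\operatorname{tr}\big(\rho_0(g)(I-\eta\hat\Sigma)^{2t}\big).$$
Concentration of Gaussian quadratic forms gives $\operatorname{dist}(A,\mathcal E)^2\approx a_e-|G|^{-1}\sum_ga_g$ and $\|\tilde A-\tilde A'\|^2\approx2\sum_ga_g$. The two sides of (2) thus differ asymptotically by $\sum_{g\ne e}a_g$. With probability tending to one, $\|\hat\Sigma-\Sigma\|=O(\alpha^{-1/2})$ for $\alpha\ge1$. For large $\alpha$, the difference is therefore bounded away from zero. ∎

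*Proof of Corollary 3.4.* The orbit of $A$ has mean $\Pi_{\mathcal E}A$, so
$$\operatorname{dist}(A,\mathcal E)^2=\frac1{2|G|^2}\sum_{g,h}\|gA-hA\|^2 .$$
By part 1, each summand may be replaced by $\|\tilde A^g_t-\tilde A^h_t\|^2$. The Equi runs are exchangeable, so the $|G|(|G|-1)$ terms with $g\ne h$ have the same deterministic subsequential limits. This proves (2). The same argument in $L^2$ of the invariant test law proves (3). Relations (4) are instances of part 1. ∎

### 3.3 Stability

Theorem 3.3 concerns a fixed number of steps. We now treat all points of $\mathcal E$, however they were found.

Take $w\equiv1$, and write $R^{\rm aug}$ for the resulting augmented risk. For $A\in\mathcal E$, let $H^{\rm aug}(A)$ be its Hessian. The restriction $H^{\rm eqv}(A)$ to $\mathcal E$ is the Hessian of the Equi risk. For a first-layer direction $B$,
$$H^{\rm aug}(A)[B,B]=\lambda\|B\|^2+\frac1{n|G|}\sum_{i,g}\big\langle(gB)x_i,\,D_i\,(gB)x_i\big\rangle,\qquad D_i=\nabla_z^2\phi(Wx_i,b,y_i).\tag{6}$$
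The difficulty is that the $D_i$ depend on the data in an uncontrolled way. We first treat deterministic $D_i$, and then all choices at once.

Assume exact decorrelation, and let $Z=n^{-1/2}(\nu_1,\dots,\nu_n)$. Define the form $H_1(Z,D)$ on $\operatorname{Hom}(X',X_1)$ by (6), with $\lambda=0$ and with $x_i$ replaced by the projection of $\Sigma^{1/2}\nu_i$ onto $X'$. Let $H_0(Z,D)$ be its restriction to equivariant maps. Write $\#(H<\theta)$ for the number of eigenvalues below $\theta$.

**Lemma 3.7.** Fix $\kappa>0$, $\varepsilon\in(0,1]$ and $k\in\mathbb N$. The implication
$$\#(H_0<\theta)\le k\quad\Longrightarrow\quad\#(H_1<\theta-\varepsilon)\le|G|k\tag{7}$$
holds with probability tending to one, uniformly over deterministic $\theta\in\mathbb R$ and symmetric $D_i$ with $\|D_i\|\le\kappa$.

The proof is in Appendix B.

**Theorem 3.8.** Suppose that the decorrelation condition holds exactly and that $\phi$ is $C^2$. Assumption 3 is not needed. For every $\kappa>0$ there is a constant $K$, independent of $N$, with the following property.

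For each $\gamma\in(0,\frac12]$, with probability tending to one, simultaneously for all labels and all $A\in\mathcal E$ with $\max_i\|D_i\|\le\kappa$, at most $K\gamma^{-2}\log(1/\gamma)$ eigenvalues of $H^{\rm aug}(A)$ lie outside
$$\big[\lambda_{\min}(H^{\rm eqv}(A))-\gamma,\ \lambda_{\max}(H^{\rm eqv}(A))+\gamma\big].$$
In particular, if such an $A$ is a local minimum for Equi with $H^{\rm eqv}(A)\succeq\gamma I$, then it is a stationary point for Aug with at most $K\gamma^{-2}\log(1/\gamma)$ negative Hessian eigenvalues.

For tanh networks with squared or cross-entropy loss, the bound on $D_i$ holds for every $W$ once $b$ and the labels are bounded.

*Proof.* Stationarity is NOF's theorem, so it remains to count eigenvalues.

**Step 1: reduction.** Consider the first-layer directions that vanish on the invariant space $\operatorname{im}S+(X')^\perp$. They have bounded codimension, and on them $H^{\rm aug}-\lambda I$ agrees with $H_1$. On the equivariant ones, $H^{\rm eqv}-\lambda I$ agrees with $H_0$. By interlacing, the corresponding counting functions differ by at most a constant $k_0$. For the lower endpoint, it therefore suffices to prove
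$$\#(H_0<\theta)\le k_0\quad\Longrightarrow\quad\#(H_1<\theta-\gamma)=O\big(\gamma^{-2}\log(1/\gamma)\big)\tag{8}$$
for all $D$ and $\theta$ simultaneously. The upper endpoint follows on replacing $D$ by $-D$.

**Step 2: a net.** The event $\Omega=\{\|Z\|\le2+\alpha^{-1/2}\}$ has probability tending to one. There is $C_1$ such that, for $Z,\tilde Z\in\Omega$ and $H\in\{H_0,H_1\}$, we have $\|H(Z,D)\|\le C_1$ and
$$\|H(Z,D)-H(Z,D')\|\le C_1\max_i\|D_i-D_i'\|,\qquad\|H(Z,D)-H(\tilde Z,D)\|_F\le C_1\|Z-\tilde Z\|_F .$$
Put $\varepsilon=\gamma/6$. Let each $D_i'$ range over an $\varepsilon/C_1$-net of the symmetric matrices of norm at most $\kappa$, and let $\theta'$ range over $\varepsilon\mathbb Z\cap[-C_1-1,C_1]$. There are at most $\exp(C_2n\log(1/\varepsilon))$ pairs $(D',\theta')$. Set
$$r^2=2C_2\log(1/\varepsilon)+2,\qquad k_1=\lceil C_1^2r^2/\varepsilon^2\rceil,\qquad k=k_0+k_1 .$$

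**Step 3: concentration.** For each pair, consider the set of $\tilde Z\in\Omega$ satisfying (7). By Lemma 3.7, it has probability at least $\frac12$ for large $N$. The entries of $Z$ have variance $1/n$. By Gaussian isoperimetry, $Z$ lies within Frobenius distance $r$ of this set except with probability $e^{-nr^2/2}$. By a union bound, this holds for all pairs except with probability $e^{-n}$.

**Step 4: conclusion.** Work on this event intersected with $\Omega$, and suppose $\#(H_0(Z,D)<\theta)\le k_0$. For large $N$ this forces $\theta\le C_1$. If $\theta<-C_1$, there is nothing to prove. Otherwise choose a net point $D'$ near $D$, a net point $\theta'\in[\theta-3\varepsilon,\theta-2\varepsilon]$, and the corresponding $\tilde Z$.

A symmetric matrix of Frobenius norm at most $C_1r$ is the sum of one of rank at most $k_1$ and one of norm at most $\varepsilon$. So $H(Z,D)$ and $H(\tilde Z,D')$ differ by a term of rank at most $k_1$ and a term of norm at most $2\varepsilon$. We obtain in turn
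$$\#(H_0(\tilde Z,D')<\theta')\le k,\qquad\#(H_1(\tilde Z,D')<\theta'-\varepsilon)\le|G|k,\qquad\#(H_1(Z,D)<\theta'-3\varepsilon)\le|G|k+k_1 .$$
Since $\theta'-3\varepsilon\ge\theta-\gamma$, this is (8). ∎

## 4 Examples

We use a classical fact about the sample covariance of $n$ standard Gaussian vectors in $\mathbb R^d$, with $d/n\to a$. Its spectral distribution tends to the Marchenko–Pastur law, and its norm tends to the upper edge $(1+\sqrt a)^2$ of that law (Geman, 1980).

### 4.1 Without decorrelation, a positive fraction of directions can be unstable

Let $G=S_m$, $m\ge3$, act on $X=\mathbb R^m\otimes\mathbb R^d$ and on $X_1=\mathbb R^m$. Take $\Sigma=I$, no signal, and $d/n\to a$. With $P$ the centring projection on $\mathbb R^m$, use variance pooling $\Phi_W(x)=\frac12\|PWx\|^2$, the loss $\frac12(u-y)^2$ and labels $y=1$. Up to a constant,
$$R^{\rm aug}(W)=\tfrac\lambda2\|W\|^2-\tfrac12\operatorname{tr}(PW\hat\Sigma W^\top)+\text{a convex quartic form}.$$
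By Schur's lemma, $\hat\Sigma=(I-P)\otimes\hat\Sigma_1+P\otimes\hat\Sigma_2$. Here $\hat\Sigma_1$ and $\hat\Sigma_2$ are sample covariances of $n$ and $(m-1)n$ standard Gaussian vectors in $\mathbb R^d$.

At $W=0$, the Equi eigenvalues are $\lambda$ and those of $\lambda I-\hat\Sigma_2$. The Aug eigenvalues also include those of $\lambda I-\hat\Sigma_1$. Choose
$$\big(1+\sqrt{a/(m-1)}\big)^2<\lambda<(1+\sqrt a)^2 .$$
With probability tending to one, the Equi risk is strongly convex, with a dimension-free constant and minimizer $0$. At that minimizer, a positive fraction of the Aug eigenvalues are negative.

### 4.2 With decorrelation, one unstable direction can remain

Let $\mathbb Z_2$ swap the two halves of $X$, with $\Sigma=I$. Take $X_1=Y=\mathbb R$ trivial, $\Phi_W(x)=Wx$ and $\ell(u,y)=-u^2/2$. Let the signal be $\pm\mu$ times an odd unit vector $S$. Then $H^{\rm aug}=\lambda I-\hat\Sigma$ and $S^\top\hat\Sigma S\to1+\mu^2$. If $(1+(2\alpha)^{-1/2})^2<\lambda<1+\mu^2$, then Equi is strongly convex while Aug has an unstable direction orthogonal to $\mathcal E$. So the bound in Theorem 3.8 cannot be replaced by zero.

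A random initialization has a component of order $N^{-1/2}$ in that direction. Under small constant steps this component grows geometrically, while all Equi runs contract to $0$. Thus (2) can fail after order $\log N$ steps, and Theorem 3.3 needs a restriction on the time horizon.

## 5 Conclusion

Under decorrelation, the equivariant model determines how augmented training moves transverse to $\mathcal E$. The distance to $\mathcal E$ is a fixed multiple of the spread between equivariant runs. Under the exact condition, an equivariant minimum with a spectral gap can lose stability in only boundedly many directions.

### 5.1 Practical take-aways

In this regime, a choice of batch size, step size or weight decay makes Aug more equivariant precisely when it makes Equi more reproducible.

With test-time augmentation, one Aug run performs like an ensemble of $|G|$ Equi runs that together use the same number of sample gradients. For the loss $\|u-y\|^2$, group averaging lowers the risk by the equivariance error (Elesedy and Zaidi, 2021). The averaged Aug network therefore beats a single Equi run by the amount in (3).

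Finally, Theorem 3.8, applied with $\gamma/2$, shows that a quadratic penalty of bounded rank suffices to make such a minimum strictly stable for Aug.

### 5.2 Future work

The proofs require a finite group, a Gaussian background, fixed hidden widths and an unconstrained first layer. Theorem 3.3 also requires batch sizes proportional to $n$ and an equivariant initialization of the later layers. In particular, the convolutional networks of NOF's main experiment are not covered. Both sides of (2) and (3) can be measured for such networks, and it is open whether they agree.

## A Proof of Lemma 3.6

Fix a time horizon and one of the two actions, and let $\varrho$ be the resulting representation on $V$. Let $\omega=(c,y,(w^g_t)_{t,g})$ be the *mark* of a sample. An element $h$ acts on marks by transforming $(c,y)$. In the twisted case it also replaces $w^g_t$ by $w_t^{h^{-1}g}$. In both cases, the law of $\omega$ is invariant, and so is
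$$f_t(z,\mathbf b,\omega)=\sum_gw^g_t\,\phi(z^g,b^g,y).$$
By Assumption 3, $\nabla_zf_t$ grows at most linearly and $\nabla_{\mathbf b}f_t$ at most quadratically in $(z,\omega)$.

Put $Z=n^{-1/2}(\nu_1,\dots,\nu_n)$, $v_t=U_t\Sigma^{1/2}$ and $u_t=n^{-1/2}(\delta_{t,1},\dots,\delta_{t,n})$. Recursion (5) reads
$$\begin{aligned}
z_{t,i}&=U_tSc_i+\sqrt n\,(v_tZ)_i,\qquad\delta_{t,i}=\nabla_zf_t(z_{t,i},\mathbf b_t,\omega_i),\\
U_{t+1}&=(1-\eta_t\lambda)U_t-\eta_t\Pi\Big[\tfrac1n\textstyle\sum_i\delta_{t,i}c_i^\top S^\top+u_tZ^\top\Sigma^{1/2}\Big]+\tau_t\sqrt{|G|}\,\Pi\boldsymbol\Xi_t,\\
\mathbf b_{t+1}&=(1-\eta_t\lambda)\mathbf b_t-\eta_t\Pi\,\tfrac1n\textstyle\sum_i\nabla_{\mathbf b}f_t(z_{t,i},\mathbf b_t,\omega_i).
\end{aligned}\tag{9}$$
Let $\Delta$ stack $U_0$ and $S^\top$. Pass to a subsequence along which $\mathbf b_0$, every $\Delta\Sigma^j\Delta^\top$ and every $N^{-1}\operatorname{tr}\Sigma^j$ converge. Call the last limits $m_j$. This choice does not depend on the action.

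**Step 1: the use of decorrelation.** Let $\xi:X\to V$ and $\chi$ be jointly Gaussian centred matrices with boundedly many rows. Suppose their pairs of columns are i.i.d., with covariance $O(1/N)$ and cross-covariance $(B+o(1))/N$. Then $(\Pi\xi)\Sigma^j\chi^\top$ has entries of variance $O(1/N)$ and mean
$$\frac1{|G|}\sum_h\varrho(h)B\,N^{-1}\operatorname{tr}\big(\rho_0(h)^{-1}\Sigma^j\big)+o(1).$$
Only $h=e$ survives in the limit, so
$$(\Pi\xi)\Sigma^j\chi^\top\approx\frac{m_j}{|G|}B.\tag{10}$$
If $\chi$ also maps into $V$, then $(\Pi\xi)\Sigma^j(\Pi\chi)^\top$ is the average of the $\varrho$-conjugates of the left side. It has the same limit whenever $B$ commutes with $\varrho$. Also, $(\Pi\xi)T\approx0$ for any $T$ that is independent of $\xi$ and has $\|T\|_F$ bounded in probability. None of these limits involves $\varrho$.

**Step 2: the limiting process.** Start from $\hat U_0=U_0$ and $\hat{\mathbf b}_0=\lim\mathbf b_0$, and define
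$$\begin{aligned}
\hat z_t&=M_tc+\zeta_t+\textstyle\sum_{s<t}\Gamma_{ts}\hat\delta_s,\qquad\hat\delta_t=\nabla_zf_t(\hat z_t,\hat{\mathbf b}_t,\omega),\\
\hat U_{t+1}&=(1-\eta_t\lambda)\hat U_t-\eta_t\Big[\Theta_tS^\top+(\Pi\xi_t)\Sigma^{1/2}+\textstyle\sum_{s\le t}\Lambda_{ts}\hat U_s\Sigma\Big]+\tau_t\sqrt{|G|}\,\Pi\boldsymbol\Xi_t,\\
\hat{\mathbf b}_{t+1}&=(1-\eta_t\lambda)\hat{\mathbf b}_t-\eta_t\,\mathbb E\nabla_{\mathbf b}f_t(\hat z_t,\hat{\mathbf b}_t,\omega).
\end{aligned}\tag{11}$$
Here $(\zeta_t)$ is a centred Gaussian process in $V$ with covariance $Q_{ts}$. The matrices $\xi_t$ have i.i.d. centred Gaussian columns with covariance $C_{ts}/n$. The families $\zeta$, $\xi$, $\omega$ and $\boldsymbol\Xi$ are independent.

Unrolling the second line gives a finite expansion
$$\hat U_t=\sum_jP'_{t,j}\Delta\Sigma^j+\sum_{s<t,\,j}P_{ts,j}(\Pi\xi_s)\Sigma^{j+1/2}+\sum_{s<t,\,j}P''_{ts,j}(\Pi\boldsymbol\Xi_s)\Sigma^j,\tag{12}$$
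whose coefficients are polynomials in the earlier $\Lambda$ and $\Theta$. The matrices in (11) are defined by
$$M_t=\lim\hat U_tS,\qquad Q_{ts}=\lim\hat U_t\Sigma\hat U_s^\top,\qquad\Gamma_{ts}=\frac1{\alpha|G|}\sum_jm_{j+1}P_{ts,j},$$
$$\Theta_t=\mathbb E\hat\delta_tc^\top,\qquad C_{ts}=\mathbb E\hat\delta_t\hat\delta_s^\top,\qquad(\Lambda_{ts})_{s\le t}=\mathbb E[\hat\delta_t\zeta_{\le t}^\top]\,Q_{\le t}^+,$$
where $+$ denotes the pseudoinverse.

We claim that these matrices are well defined and equivariant, that $\hat{\mathbf b}_t$ is fixed by $G$, and that all of them are the same for both actions. Suppose this holds for $\hat{\mathbf b}_t$ and for the matrices at times before $t$.

By Step 1 and (12), the limits of $\hat U_tS$ and $\hat U_t\Sigma^j\hat U_s^\top$, $s\le t$, exist. They are equivariant and are given by formulas that do not contain $\varrho$. The same holds for $\Gamma_{ts}$. Hence $(\zeta_{\le t},\omega)$ has an invariant law, and $\hat z_t,\hat\delta_t$ are square-integrable equivariant functions of it. Neither this law nor these functions depend on the action. The claim follows for $\Theta_t$, $C_{ts}$, $\Lambda_{ts}$ and $\hat{\mathbf b}_{t+1}$. In particular, $\Pi\hat U_t=\hat U_t$ for all $t$.

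It remains to couple (9) with (11).

**Step 3: constructing $Z$.** Take $n$ independent copies of $(\zeta,\omega)$. Put $\hat v_t=\hat U_t\Sigma^{1/2}$ and $\hat u_t=n^{-1/2}(\hat\delta_{t,i})_i$. The Gram matrices of their rows tend to $Q$ and $C$.

List the rows in the order $\hat v_0,\hat u_0,\hat v_1,\hat u_1,\dots$. Call a row *new* if it raises the rank of the corresponding leading block of $Q$ or $C$. Index the new rows of $\hat v$ by $k$ and those of $\hat u$ by $l$, ordered by their position in the list. Gram–Schmidt on the new rows gives orthonormal vectors $p_k\in\mathbb R^N$ and $q_l\in\mathbb R^n$, with a fixed rule in case of degeneracy. Convergence of the Gram matrices gives
$$\hat v_t\approx\sum_kL_{t,k}p_k^\top,\qquad\hat u_t\approx\sum_lL'_{t,l}q_l^\top,$$
where $Q=LL^\top$ and $C=L'L'^\top$ are the deterministic Cholesky factorizations with zero columns removed.

Realize the Gaussian processes as
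$$(\zeta_{t,i})_i=\sqrt n\sum_kL_{t,k}\beta_k^\top,\qquad\xi_t=\sum_lL'_{t,l}\chi_l^\top,$$
with independent $\beta_k\sim\mathcal N(0,I_n/n)$ and $\chi_l\sim\mathcal N(0,I_N/n)$. Given the marks and $\boldsymbol\Xi$, each $p_k$ and $q_l$ depends only on Gaussian vectors listed before it.

At each position in the list, let $\mathsf P$ and $\mathsf Q$ project onto the orthogonal complements of the earlier $p$'s and $q$'s. The index $\infty$ refers to the end of the list. With $Z'$ an independent matrix of i.i.d. $\mathcal N(0,1/n)$ entries, set
$$Z=\sum_kp_k\beta_k^\top\mathsf Q_k+\sum_l\mathsf P_l\chi_lq_l^\top+\mathsf P_\infty Z'\mathsf Q_\infty .$$
If $p$ is a unit vector in the range of $\mathsf P$, then $p\beta^\top\mathsf Q+(\mathsf P-pp^\top)Z'\mathsf Q$ has the law of $\mathsf PZ'\mathsf Q$. Apply this fact and its transpose backwards through the list, each time conditioning on the earlier vectors. It follows that $Z$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of the marks and $\boldsymbol\Xi$. We may therefore run (9) with this $Z$.

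**Step 4: the action of $Z$.** The products $\langle\beta_k,q_l\rangle$ for $l<k$, and $\langle p_k,\chi_l\rangle$ for $k<l$, are $\mathcal N(0,1/n)$. Hence
$$p_k^\top Z\approx\beta_k^\top+\sum_l\langle p_k,\chi_l\rangle q_l^\top,\qquad q_l^\top Z^\top\approx\chi_l^\top+\sum_k\langle q_l,\beta_k\rangle p_k^\top .$$
By (10) and (12), $\hat v_t\chi_l\approx\sum_{s<t}\Gamma_{ts}L'_{s,l}$.

By the law of large numbers, $\hat u_t\beta_k$ tends to $\mathbb E[\hat\delta_{t,1}\sqrt n\beta_{k,1}]$. The variable $\hat\delta_{t,1}$ is a function of $(\zeta_{\le t,1},\omega_1)$. Given these, $\sqrt n\beta_{k,1}$ has conditional mean $\zeta_{\le t,1}^\top Q_{\le t}^+L_{\le t,k}$. So $\hat u_t\beta_k\approx\sum_{s\le t}\Lambda_{ts}L_{s,k}$.

Since $\|Z\|$ is bounded in probability, we conclude that
$$\hat v_tZ\approx n^{-1/2}(\zeta_{t,i})_i+\sum_{s<t}\Gamma_{ts}\hat u_s,\qquad\hat u_tZ^\top\approx\xi_t+\sum_{s\le t}\Lambda_{ts}\hat v_s.\tag{13}$$

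**Step 5: induction.** Suppose $U_t\approx\hat U_t$ and $\mathbf b_t\approx\hat{\mathbf b}_t$. The first relation in (13) gives $\frac1n\sum_i\|z_{t,i}-\hat z_{t,i}\|^2\approx0$. So the empirical law of $(z_{t,i},\hat z_{t,i},\omega_i)$ tends in $\mathcal W_2$, in probability, to the law of $(\hat z_t,\hat z_t,\omega)$.

Averages of continuous functions of quadratic growth then converge. Thus $u_t\approx\hat u_t$ and $\frac1n\sum_i\delta_{t,i}c_i^\top\approx\Theta_t$, and the averaged $\mathbf b$-gradient tends to the expectation in (11). Insert these limits and the second relation of (13) into (9). Since $\Pi$ fixes the equivariant terms, we obtain $U_{t+1}\approx\hat U_{t+1}$ and $\mathbf b_{t+1}\approx\hat{\mathbf b}_{t+1}$. Together with Step 2, this proves the lemma. ∎

## B Proof of Lemma 3.7

We use Theorem 2.2 of Bandeira et al. (2024), with its parameter $\sigma_*$ bounded by $v$. Let $\mathcal M=\mathcal M_0+\sum_a\nu_a\mathcal M_a$ be a self-adjoint matrix of size $p\ge2$, with i.i.d. standard Gaussian scalars $\nu_a$. Let $\mathcal M_{\rm free}=\mathcal M_0\otimes1+\sum_a\mathcal M_a\otimes s_a$, for a free semicircular family $(s_a)$. Put $\sigma^2=\|\sum_a\mathcal M_a^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal M$. Then, for a universal $C$ and all $u\ge0$,
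$$\mathbb P\Big[d_H(\operatorname{sp}\mathcal M,\operatorname{sp}\mathcal M_{\rm free})>C\sqrt{v\sigma}\,(\log p)^{3/4}+Cvu\Big]\le e^{-u^2},\tag{14}$$
where $d_H$ is the Hausdorff distance.

Let $\mathcal V(T)=\sum_a\mathcal M_aT\mathcal M_a$. The matrix-valued moments of $\mathcal M_{\rm free}$ satisfy the standard semicircular recursion
$$\mu_0=I,\qquad\mu_{j+1}=\mathcal M_0\mu_j+\sum_{l=0}^{j-1}\mathcal V(\mu_l)\mu_{j-1-l}.\tag{15}$$
They determine its spectrum, because the trace is faithful.

**Step 1: a common space.** In this appendix, $\Sigma$, $\rho_0$ and $x_i\sim\mathcal N(0,\Sigma)$ refer to $X'$. The character of each eigenspace of $\Sigma$ vanishes off $e$, so each eigenspace is a multiple of the regular representation. Thus $X'=\mathbb R^G\otimes\mathbb R^d$ and $\Sigma=I\otimes\Sigma_0$.

Write $B\in\mathcal P=\operatorname{Hom}(X',X_1)$ in blocks $(B_h)_{h\in G}$. The map $B\mapsto\sqrt{|G|}B_e$ is an isometry from the equivariant subspace $\mathcal P_0$ onto $\operatorname{Hom}(\mathbb R^d,X_1)$. It identifies $\mathbb R^G\otimes\mathcal P_0$ with $\mathcal P$. This identification respects the operators
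$$T_{M,j}:B\mapsto MB\Sigma^j,\qquad M\in\operatorname{End}_G(X_1),$$
since on both sides they act blockwise as $B_h\mapsto MB_h\Sigma_0^j$.

Define $J_1:\mathcal P\to\mathbb R^G\otimes X_1^n$ and $J^{\rm eqv}:\mathcal P_0\to X_1^n$ by
$$(J_1B)_{g,i}=(n|G|)^{-1/2}(gB)x_i,\qquad(J^{\rm eqv}B)_i=n^{-1/2}Bx_i .$$
Put $J_0=I\otimes J^{\rm eqv}$ and $\mathbf D=I\otimes\bigoplus_iD_i$. Then $J_1^\top\mathbf DJ_1=H_1$ and $J_0^\top\mathbf DJ_0=I\otimes H_0$.

**Step 2: equal covariances.** Let $F=I\otimes\bigoplus_iF_i$ and $\bar F=\frac1{n|G|}\sum_{i,g}\rho_1(g)^{-1}F_i\rho_1(g)$. For both $J=J_0$ and $J=J_1$,
$$\mathbb E[J^\top FJ]=T_{\bar F,1},\qquad\mathbb E[JT_{M,j}J^\top]=\frac{\operatorname{tr}\Sigma^{j+1}}{n|G|}\;I\otimes\bigoplus_iM.\tag{16}$$
The first identity follows from $\mathbb Ex_ix_i^\top=\Sigma$. In the second, blocks belonging to different samples vanish by independence. For $J_1$, block $((g,i),(h,i))$ equals
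$$\frac1{n|G|}M\rho_1(gh^{-1})\operatorname{tr}\big(\rho_0(hg^{-1})\Sigma^{j+1}\big).$$
For $J^{\rm eqv}$, block $(i,i)$ equals
$$\frac1{n|G|}\sum_hM\rho_1(h^{-1})\operatorname{tr}\big(\rho_0(h)\Sigma^{j+1}\big).$$
Exact decorrelation reduces both to (16).

Let $J_0'$ be an independent copy of $J_0$, built from $Z'$. Join $J_0$ to $J_1$ by the arcs $\cos s\,J_0+\sin s\,J_0'$ and $\cos s\,J_0'+\sin s\,J_1$, for $s\in[0,\pi/2]$. Every $J$ on this path is centred Gaussian and satisfies (16).

**Step 3: linearization.** Let $\mathbf O=\operatorname{sgn}\mathbf D$, with $\operatorname{sgn}0=1$, and put
$$\mathcal M(J,\theta')=\begin{pmatrix}-\theta'I&J^\top|\mathbf D|^{1/2}\\|\mathbf D|^{1/2}J&-\mathbf O\end{pmatrix}=E^\top\begin{pmatrix}J^\top\mathbf DJ-\theta'I&0\\0&-\mathbf O\end{pmatrix}E,\qquad E=\begin{pmatrix}I&0\\-\mathbf O|\mathbf D|^{1/2}J&I\end{pmatrix}.\tag{17}$$
Consider the algebra of matrices $\operatorname{diag}(T,F)$, with $T$ in the span of the $T_{M,j}$ and $F$ as in Step 2. It contains $I$ and $\mathbb E\mathcal M$. By (16), $\mathcal V$ maps this algebra into itself, and its restriction is the same for every $J$ on the path. By (15), $\operatorname{sp}\mathcal M(J,\theta')_{\rm free}$ is therefore constant along the path.

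Each $J$ is linear in $(Z,Z')$. Its operator and Frobenius norms are at most a constant times the corresponding norms of $(Z,Z')$. Hence $\sigma=O(1)$ and $v=O(n^{-1/2})$, uniformly in $D$ and $\theta'$.

Apply (14) with $u=n^{1/4}$ on a $1/n$-net of the path and of $\theta'\in[\theta-\varepsilon,\theta]$. When $\|Z\|$ and $\|Z'\|$ are bounded, $\mathcal M$ is Lipschitz in both parameters. With probability tending to one, we obtain
$$d_H\big(\operatorname{sp}\mathcal M(J,\theta'),\operatorname{sp}\mathcal M(J_0,\theta')\big)=O\big(n^{-1/4}(\log n)^{3/4}\big)\tag{18}$$
for all such $J$ and $\theta'$ simultaneously.

**Step 4: no eigenvalue crosses.** Suppose $\#(H_0<\theta)\le k$. Then some $\theta'\in[\theta-\varepsilon,\theta]$ is at distance at least $\varepsilon/(2k+2)$ from $\operatorname{sp}H_0$. The norm of $E^{-1}$ is bounded, so (17) shows that $\operatorname{sp}\mathcal M(J_0,\theta')$ stays a constant distance from zero. By (18), for large $N$ the matrix $\mathcal M(J,\theta')$ is invertible along the whole path. Its inertia is thus constant. Applying Sylvester's law of inertia to (17) at the two endpoints gives
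$$\#(H_1<\theta-\varepsilon)\le\#(H_1<\theta')=|G|\cdot\#(H_0<\theta')\le|G|k .$$
This is (7). ∎
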